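\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\smartqed

\newcommand{\term}[1]{\emph{#1}}
\newcommand{\VC}[1]{\ensuremath{\mathrm{VC}(#1)}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\myparagraph}[1]{\textbf{#1}.}

\begin{document}

\title*{Primal and Dual VC Dimension Characterise Near-Embeddings into Maximum Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Embeddings into Maximum Classes}
\institute{}
\maketitle

\abstract{
Floyd and Warmuth proposed to attack the Sample Compression conjecture by enlarging each class of VC dimension $d$ to a maximum class of VC dimension $O(d)$. Rubinstein, Rubinstein and Bartlett showed that the dimension may have to double, and Chase \emph{et al.} that it must reach about half of the dual VC dimension $d^*$. We prove that once an arbitrarily small constant error is tolerated, there is no further obstruction. Under any distribution on the coordinates, every class lies within distance $\eps$ of a subclass of a maximum class of VC dimension $O((d+d^*)\eps^{-1}\log(1/\eps))$. For fixed $\eps$ and a worst-case distribution, the order $d+d^*$ is optimal for every individual class. The proof rests on an exact embedding theorem: a class in which no $t$ concepts share $s$ coordinates of value one is contained in a maximum class of VC dimension at most $s+2t-4$. It follows that exact embeddings with linear increase exist for random classes of any density, and for slight random perturbations of any class, provided there are at least as many concepts as coordinates. It also follows that every VC-$d$ class in the $n$-cube consists of Boolean sums of two members of one maximum class of VC dimension $O(d\log n)$. Lastly we prove a stability theorem for Sauer's Lemma: a VC-$d$ class of deficiency $o(n^d)$ is within Hausdorff distance $o(n)$ of a maximum class of the same VC dimension.
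}

\section{Introduction}

A subset of the binary $n$-cube with Vapnik-Chervonenkis (VC) dimension $d$ has at most $\sum_{i\le d}\binom{n}{i}$ elements. This is Sauer's Lemma~\cite{VC71,S72,SS72}, and the classes attaining the bound are called maximum~\cite{W87}. Equality imposes a great deal of structure, and several problems that are hard for general classes have clean solutions for maximum ones. The best known example is sample compression~\cite{LW86}. A maximum class of VC dimension $d$ has a compression scheme of size $d$, even without labels~\cite{FW95,CCMW22}. For general classes the conjectured size is $O(d)$; Moran \& Yehudayoff~\cite{MY16} obtained $2^{O(d)}$, and Cai \emph{et al.}~\cite{Cai26} recently obtained $O(d^2\log^2 d)$.

It is therefore natural to ask how much of the world of VC classes is captured by maximum classes. Floyd \& Warmuth~\cite{FW95} asked whether every VC-$d$ class is contained in a maximum class of VC dimension $O(d)$. Our starting point is the study of this question by Rubinstein, Rubinstein \& Bartlett~\cite{RRB15}. They found classes that require dimension $2d$, and showed that $d+D$ suffices for a class whose cardinality falls short of Sauer's bound by $D$, its deficiency. Chase, Chornomaz, Hanneke, Moran \& Yehudayoff~\cite{CCHMY24} then identified a general obstruction. A class of dual VC dimension $d^*$ requires dimension at least $(d^*-1)/2$, which can be as large as $2^d-1$. They asked whether any function of $d$ suffices.

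Published upper bounds are very far from these lower bounds. The deficiency is typically of order $n^d$. Alon, Moran \& Yehudayoff~\cite{AMY16} embed every VC-$d$ class in a hyperplane arrangement, and hence in a maximum class, of dimension $O(n^{1-1/d})$ for fixed $d$, and show that arrangements cannot avoid a power of $n$. They also embed the lines of a projective plane in a maximum class of VC dimension $2$. Embeddings with linear increase into the larger family of extremal classes are known for oriented matroids~\cite{CKP20} and for intersection-closed classes~\cite{RR22}. None of these results gives a maximum class of dimension even polynomial in $d$ for a class with no special structure, such as a random one.

Our main result solves the embedding problem, up to constant factors, when a small error is allowed. Let $\md_\eps(C)$ be the least $k$ with the following property: for every distribution on the coordinates there is a maximum class of VC dimension at most $k$ that approximates \emph{every} concept of $C$ to within $\eps$. Theorem~\ref{thm:main} states that for every class $C$ and every $0<\eps<1/2$,
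\[
\Omega_\eps(d+d^*)\;\le\;\md_\eps(C)\;\le\;O\!\left(\frac{d+d^*}{\eps}\log\frac1\eps\right)\enspace.
\]
There is no dependence on $n$ or $|C|$. Thus the obstruction of Chase \emph{et al.} is the only one that survives a small perturbation, and the approximate form of their question has the answer $\Theta_\eps(2^d)$. The approximate form of the Floyd--Warmuth question has a positive answer precisely when $d^*=O(d)$. This condition holds for all classes with $n\le 2^{O(d)}$, and so for every class of Boolean functions whose VC dimension is at least its number of variables. The direct approach, placing an $\eps$-cover of $C$ in a hyperplane arrangement, gives a dimension exponential in $d$ for such classes, and arrangements can do no better in general (Remark~\ref{rem:arrangements}).

The engine of the proof is an exact embedding theorem. If the incidence matrix of a class has no all-ones submatrix with $s$ columns and $t$ rows, then the class is contained in a maximum class of VC dimension at most $s+2t-4$ (Theorem~\ref{thm:free}). We show that the concepts of any such class, however irregular, are flats of small rank in a matroid, and we then complete the flats to a maximum class. Erasing a small random fraction of the ones in an arbitrary matrix destroys all of its large all-ones submatrices, and this brings general classes within reach.

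The same theorem has consequences that involve no error. Every VC-$d$ class lies in the two-fold Boolean sumset of a maximum class of VC dimension $O(d\log n)$ (Theorem~\ref{thm:sums}). The linear embedding sought by Floyd \& Warmuth exists with high probability for a random class of $N\ge n$ concepts, at any density, and for any class of that size after its labels receive a little random noise. For uniformly random classes of superpolynomial size, dimension $(1+o(1))d$ is enough (Theorem~\ref{thm:random}).

Finally we return to deficiency, the measure of closeness to being maximum used in~\cite{RRB15}. The bound $d+D$ is vacuous once $D\ge n$. We show that deficiency controls the shape of a class throughout the range $D=o(n^d)$: such a class is close in Hausdorff distance to a maximum class, with no increase in VC dimension (Theorem~\ref{thm:stability}).

A near-embedding does not transfer a compression scheme back to the original class. Our results therefore give no new bound for the Sample Compression conjecture, and they do not decide the exact form of the question of Chase \emph{et al.}

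\myparagraph{Organisation} Section~\ref{sec:background} fixes notation and states the results we quote. The exact embedding theorem is proved in Sect.~\ref{sec:free}, and applied to sums in Sect.~\ref{sec:sums}. The main theorem occupies Sect.~\ref{sec:main}. Random classes are treated in Sect.~\ref{sec:random} and deficiency in Sect.~\ref{sec:deficiency}. Section~\ref{sec:conc} closes with some questions.

\section{Background and Definitions}\label{sec:background}

A \term{concept class} is a set $C\subseteq\{0,1\}^n$, non-empty unless stated otherwise. We identify a concept $c$ with the set $\{x\in[n]: c(x)=1\}$, and a class with the binary matrix whose rows are its concepts. We write $\sd$ for symmetric difference, and $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.

\subsection{Maximum Classes and Dual VC Dimension}

Let $p_I(C)$ denote the projection of $C$ onto the coordinates $I\subseteq[n]$. The class \term{shatters} $I$ if $p_I(C)=\{0,1\}^I$, and $\VC{C}$ is the largest size of a shattered set. Put $\Phi_k(n)=\sum_{i=0}^k\binom{n}{i}$. Sauer's Lemma says that $\VC{C}\le k$ implies $|C|\le\Phi_k(n)\le(n+1)^k$.

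\begin{definition}
A class $M\subseteq\{0,1\}^n$ is \term{$k$-maximum} if $\VC{M}\le k$ and $|M|=\Phi_k(n)$. The \term{deficiency} of a class $C$ of VC dimension $d$ is $\Phi_d(n)-|C|$.
\end{definition}

For $k\le n$ a $k$-maximum class has VC dimension exactly $k$, and for $k\ge n$ it is the whole cube. We regard the empty class as $(-1)$-maximum. The \term{reduction} $M^x$ consists of those vertices of the cube on $[n]-x$ whose two extensions both lie in $M$. Projections of a $k$-maximum class are $k$-maximum, and its reductions are $(k-1)$-maximum~\cite{W87,FW95}.

\begin{definition}
The \term{dual VC dimension} of $C$ is the VC dimension of the set of columns of its matrix.
\end{definition}

Throughout, $d$ and $d^*$ denote the VC dimension and dual VC dimension of $C$. Clearly $d^*\le\log_2 n$. Assouad~\cite{A83} showed that $d^*\le 2^{d+1}-1$, and equality can occur. We quote three further results.

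\begin{lemma}[Chase \emph{et al.}~\cite{CCHMY24}, Theorem B]\label{lem:dual}
A maximum class of VC dimension $k$ has dual VC dimension at most $2k+1$.
\end{lemma}

\begin{lemma}[Haussler~\cite{H95}]\label{lem:haussler}
Let $\VC{A}\le v$, let $\mu$ be a probability distribution on the coordinates, and let $0<\eta\le1$. There is a subclass $A_0\subseteq A$ of cardinality at most
\[
P_\eta(v)=e(v+1)(2e/\eta)^v
\]
such that every $a\in A$ has some $a_0\in A_0$ with $\mu(a\sd a_0)\le\eta$.
\end{lemma}

We call $A_0$ an \term{$\eta$-cover} of $A$. A class is \term{closed-below} if it contains all subsets of its concepts.

\begin{lemma}[Shifting~\cite{F83}]\label{lem:shift}
For every class $C$ there is a closed-below class $C'$ with $|C'|=|C|$ and $|p_I(C')|\le|p_I(C)|$ for all $I\subseteq[n]$.
\end{lemma}

\subsection{Near-Embeddings}

\begin{definition}
Let $\mu$ be a probability distribution on $[n]$. A class $C$ \term{$(\mu,\eps)$-embeds} in $M\subseteq\{0,1\}^n$ if for every $c\in C$ there is $h\in M$ with $\mu(c\sd h)\le\eps$. We write $\md_\eps(C)$ for the least $k$ such that, for every $\mu$, the class $C$ $(\mu,\eps)$-embeds in some maximum class of VC dimension at most $k$.
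\end{definition}

In particular $\md_0(C)$ is the least VC dimension of a maximum class containing $C$, which is the quantity studied in~\cite{RRB15}. For uniform $\mu$, a $(\mu,\eps)$-embedding moves each concept by Hamming distance at most $\eps n$. Kamath, Montasser \& Srebro~\cite{KMS20} considered similar relaxations for embeddings into linear classifiers.

\subsection{Matroids}

We need only elementary matroid theory~\cite{Oxley}. A matroid on a finite set $E$ can be specified by its \term{circuits}. These are non-empty sets, none containing another, that satisfy the elimination axiom: if $A\ne B$ are circuits and $x\in A\cap B$, then $(A\cup B)-x$ contains a circuit. A set is \term{independent} if it contains no circuit, and the \term{rank} $r(S)$ is the largest size of an independent subset of $S$. The \term{nullity} of $S$ is $\nu(S)=|S|-r(S)$ and its \term{closure} is $\cl(S)=\{x: r(S+x)=r(S)\}$. Rank, nullity and closure are all monotone in $S$. An element $x\notin S$ lies in $\cl(S)$ iff some circuit $A$ has $x\in A\subseteq S+x$. A \term{flat} is a set equal to its closure.

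\section{Embedding Biclique-Free Classes into Maximum Classes}\label{sec:free}

Call a binary matrix \term{$(s,t)$-free} if it has no all-ones submatrix with $s$ columns and $t$ rows. Repeated rows and columns are allowed. This section proves the following.

\begin{theorem}\label{thm:free}
Let $s\ge1$ and $t\ge2$. The rows of any $(s,t)$-free matrix are contained in an intersection-closed maximum class of VC dimension at most $s+2t-4$.
\end{theorem}

The order $s+t$ cannot be improved. The $s$-cube is $(s,2)$-free and needs dimension $s$. The matrix with $t-1$ rows and all $2^{t-1}$ columns is $(1,t)$-free and needs dimension at least $(t-2)/2$, by Lemma~\ref{lem:dual}.

We derive the theorem from two propositions. The first produces a matroid. For $t=2$ it is the classical description of paving matroids, and one case of its proof follows the Edmonds--Rota construction of matroids from submodular functions (see~\cite{Oxley} for both). In a similar spirit, Balcan \& Harvey~\cite{BH} build matroids from set systems with strong expansion. We require no expansion, and no bound on the sizes of the sets.

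\begin{proposition}\label{prop:matroid}
Let $s\ge1$ and $t\ge2$. For any $(s,t)$-free matrix there is a matroid on its set of columns in which every row is a flat of rank at most $s+2t-4$.
\end{proposition}

\begin{proof}
Put $R=s+2t-3$. For a set $S$ of columns, let $w(S)$ be the number of rows containing $S$, and let $g(S)=|S|+w(S)$. For each row $c$ the indicator of $S\subseteq c$ is a supermodular function of $S$. Hence
\begin{equation}\label{eq:super}
g(A\cup B)+g(A\cap B)\ge g(A)+g(B)\enspace.
\end{equation}
Call $S$ \term{crowded} if $|S|\ge s$ and $g(S)\ge R+1$. Since $w(S)\le t-1$ whenever $|S|\ge s$, every crowded set satisfies
\begin{equation}\label{eq:size}
|S|\ge s+t-1\ge s+1\enspace.
\end{equation}
We claim that the minimal crowded sets are the circuits of the required matroid.

\myparagraph{The Elimination Axiom} Let $A\ne B$ be minimal crowded sets, let $x\in A\cap B$, and put $U=(A\cup B)-x$. It is enough to show that $U$ is crowded. As $B\not\subseteq A$, we have $|U|\ge|A|\ge s$.

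Suppose that $|A\cap B|\ge s$. The set $A\cap B$ is a proper subset of $A$, so it is not crowded, and $g(A\cap B)\le R$. By~\eqref{eq:super}, $g(A\cup B)\ge R+2$. Deleting a column cannot decrease $w$, so $g(U)\ge R+1$.

Suppose instead that $|A\cap B|\le s-1$. Then~\eqref{eq:size} gives
\[
g(U)\ge|U|\ge 2(s+t-1)-(s-1)-1=R+1\enspace.
\]

\myparagraph{The Rows are Flats} Let $c$ be a row and suppose that $x\in\cl(c)\setminus c$. Take a circuit $A$ with $x\in A\subseteq c+x$. The row $c$ contains $A-x$ but not $A$, so $w(A-x)\ge w(A)+1$ and $g(A-x)\ge g(A)$. Also $|A-x|\ge s$ by~\eqref{eq:size}. Thus $A-x$ is crowded, contradicting the minimality of $A$.

\myparagraph{Bounding the Rank} A subset $S$ of a row with $|S|=R$ has $|S|\ge s$ and $w(S)\ge1$. It is therefore crowded, and contains a circuit. So every row has rank at most $R-1$.
\qed\end{proof}

The second proposition is the tool that passes from flats to maximum classes. Its proof orders the coordinates and represents a set by its greedy basis, padded to size $k$ with the earliest remaining elements. This use of an ordering is closely related to the external activity of bases~\cite{Crapo69,LV01}. For the lines of a projective plane, a maximum completion was given in~\cite{AMY16}.

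\begin{proposition}\label{prop:flats}
For any matroid on $[n]$ and any integer $k\ge0$, the flats of rank at most $k$ are contained in an intersection-closed $k$-maximum class.
\end{proposition}

\begin{proof}
Write $S_{<x}=\{y\in S:y<x\}$. Say that a set $S$ \term{forces} a coordinate $x\in[n]$ if
\[
x\in\cl(S_{<x})\qquad\mbox{and}\qquad \nu(S_{<x})+r(S)\ge k\enspace.
\]
If $S$ forces $x$, then so does every superset of $S$. Let $M$ consist of the sets of rank at most $k$ that contain every coordinate they force. Then $M$ is intersection-closed. A set forces only elements of its closure, so $M$ contains all flats of rank at most $k$.

Call $x\in S$ \term{redundant} in $S$ if $x\in\cl(S_{<x})$. When the elements of $S$ are inserted in increasing order, each redundant element raises the nullity by one and each other element raises the rank by one. So $S$ has $\nu(S)$ redundant elements, and if $x$ is the $j$th smallest of them then $\nu(S_{<x})=j-1$.

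\myparagraph{Bounding the VC Dimension} Let $|T|=k+1$. If $T$ is independent, then no member of $M$ contains $T$. Otherwise let $x$ be the largest redundant element of $T$. Then
\[
\nu(T_{<x})+r(T-x)=\nu(T)-1+r(T)=k\enspace,
\]
so $T-x$ forces $x$, and no member of $M$ meets $T$ in exactly $T-x$. In neither case is $T$ shattered.

\myparagraph{Counting the Concepts} For $S$ of rank at most $k$, let $\beta(S)$ be the set of elements of $S$ not forced by $S$. These are the $r(S)$ non-redundant elements, together with the $j$th redundant element for each $j\le\min\{\nu(S),k-r(S)\}$. Therefore
\begin{equation}\label{eq:beta}
|\beta(S)|=\min\{|S|,k\}\enspace.
\end{equation}
We show that every set $B$ with $|B|\le k$ equals $\beta(S)$ for some $S\in M$. By~\eqref{eq:beta}, $\beta(B)=B$. If $|B|<k$ then $\nu(B_{<x})+r(B)\le|B|<k$ for all $x$, so $B$ forces nothing and $B\in M$.

If $|B|=k$, start from $S=B$ and repeatedly add to $S$ a coordinate $x\notin S$ that it forces. Such a step preserves the rank. Everything forced by $S$, including $x$, is forced by $S+x$, so $\beta(S+x)\subseteq\beta(S)$. By~\eqref{eq:beta} both sets have size $k$, so they are equal. The process ends at some $S\in M$ with $\beta(S)=B$.

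Hence $|M|\ge\Phi_k(n)$, and $M$ is $k$-maximum by Sauer's Lemma.
\qed\end{proof}

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:free}]
Apply Proposition~\ref{prop:flats} with $k=s+2t-4$ to the matroid of Proposition~\ref{prop:matroid}.
\qed\end{proof}
\end{theopargself}

\begin{remark}
The intersection closure of an $(s,t)$-free class has VC dimension $O(s+t)$, so an \emph{extremal} completion of that order also follows from~\cite{RR22}. A maximum class must in addition shatter every set of size up to its VC dimension. The matroid is what secures this, through the exact count~\eqref{eq:beta}.
\end{remark}

\section{Sums of Concepts from a Maximum Class}\label{sec:sums}

Rubinstein \emph{et al.}~\cite{RRB15} generated maximum classes by taking Boolean sums of concepts from a maximum class of VC dimension one. In higher dimension, sums of just two concepts turn out to be universal.

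\begin{theorem}\label{thm:sums}
For every $C\subseteq\{0,1\}^n$ and integer $m\ge2$ there is a maximum class $M$ of VC dimension at most $4m\ln(4m^2n|C|)$ with the following property. Every $c\in C$ has a partition into possibly empty sets $E_1,\ldots,E_m$ such that $c\setminus E_j\in M$ for all $j$.
\end{theorem}

For fixed $m$ and $d\ge1$ the dimension is $O(d\log n)$. With $m=2$, every concept of $C$ is the Boolean sum of two members of $M$. With $m=3$, it is the majority vote of three. For general $m$, the class $C$ $(\mu,1/m)$-embeds in the same class $M$ for all $\mu$ at once.

The proof uses the following thinning lemma, which we need again in the next section. Given a colouring of the entries of a binary matrix $Z$ by $[m]$, let $Z_j$ be obtained from $Z$ by setting the entries of colour $j$ to zero.

\begin{lemma}\label{lem:thin}
Let $Z$ have $N$ rows and $L$ columns, and let $m\ge2$. There are integers $s,t\ge2$ with
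\[
s+2t-4\le 4m\ln(4m^2NL)
\]
and a colouring for which both of the following are $(s,t)$-free: the $mN\times L$ matrix formed by stacking $Z_1,\ldots,Z_m$, and the $N\times mL$ matrix formed by placing them side by side.
\end{lemma}

\begin{proof}
The integers $s=\lceil 2m\ln(2mN)\rceil$ and $t=\lceil 2m\ln(2mL)\rceil$ satisfy the inequality. Colour the entries independently and uniformly at random, and fix $s$ columns and $t$ rows of either of the two matrices. If an entry of $Z$ has $a$ copies in this submatrix, then they come from $a$ different matrices $Z_j$. The probability that all these copies equal one is thus at most $1-a/m\le e^{-a/m}$. Multiplying over the entries of $Z$, the submatrix is all ones with probability at most
\[
e^{-st/m}\le(2mN)^{-t}(2mL)^{-s}\enspace.
\]
There are at most $2(mN)^t(mL)^s$ submatrices to consider. The colouring therefore fails with probability at most $2^{1-s-t}<1$.
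\qed\end{proof}

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:sums}]
Apply Lemma~\ref{lem:thin} to the matrix of $C$, and Theorem~\ref{thm:free} to the stacked matrix. For $c\in C$, let $E_j$ be the set of $x\in c$ for which the entry $(c,x)$ has colour $j$.
\qed\end{proof}
\end{theopargself}

\section{A Characterisation of Near-Embeddability}\label{sec:main}

We now come to the main theorem. Let $H$ be the binary entropy function. For $0<\eps<1/2$, define $\alpha_\eps\in(0,1/2)$ by $H(\alpha_\eps)=1-H(\eps)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that every class $C$ of VC dimension $d\ge1$ and dual VC dimension $d^*$ satisfies
\[
\frac{\alpha_\eps}{4}\,(d+d^*)\;\le\;\md_\eps(C)\;\le\;K\,\frac{d+d^*}{\eps}\,\ln\frac1\eps
\]
for all $0<\eps<1/2$. The maximum classes in the upper bound can be taken to be intersection-closed.
\end{theorem}

The cost of thinning is logarithmic in the numbers of rows and columns, so we first make both numbers exponential in $d+d^*$. Covering rows and columns simultaneously is familiar from communication complexity~\cite{KNR99} and regularity lemmas~\cite{LS10}. A cover of the columns controls only the error of an average row, whereas we must control every row. To do so we combine the dual VC dimension with the minimax theorem, as Moran \& Yehudayoff~\cite{MY16} did for compression.

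\begin{lemma}\label{lem:columns}
Let $C_0\subseteq\{0,1\}^n$ have $N$ concepts and dual VC dimension at most $d^*$. Let $\mu$ be a distribution on $[n]$ and let $0<\eta\le1$. There are a set $B\subseteq\{0,1\}^{C_0}$ with $|B|\le(N+1)P_\eta(d^*)$, and distributions $\pi_x$ on $B$ for $x\in[n]$, such that
\[
\sum_{x\in[n]}\mu(x)\Pr_{b\sim\pi_x}\left[b(c)\ne c(x)\right]\le\eta\qquad\mbox{for every }c\in C_0\enspace.
\]
\end{lemma}

\begin{proof}
Consider the finitely many maps $x\mapsto q_x$ from $[n]$ to $\{0,1\}^{C_0}$ that take at most $P_\eta(d^*)$ values. Each has a loss vector $\ell_q\in\mathbb{R}^{C_0}$, given by $\ell_q(c)=\mu\{x: q_x(c)\ne c(x)\}$.

Let $\lambda$ be any distribution on $C_0$. By Lemma~\ref{lem:haussler} the columns of $C_0$ have an $\eta$-cover with respect to $\lambda$ of size at most $P_\eta(d^*)$. Let $q_x$ be a member of this cover nearest to column $x$. Then
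\[
\sum_{c}\lambda(c)\ell_q(c)=\sum_x\mu(x)\,\lambda\{c:q_x(c)\ne c(x)\}\le\eta\enspace.
\]
By the minimax theorem, some convex combination of loss vectors has all its coordinates at most $\eta$. By Carath\'eodory's theorem it can be chosen to involve at most $N+1$ maps. Let $B$ be the union of their images, and let $\pi_x$ be the law of $q_x$ when $q$ is drawn according to the weights of the combination.
\qed\end{proof}

For the lower bound we use a standard entropy estimate.

\begin{lemma}\label{lem:entropy}
Let $v\ge1$, let $U$ be uniform on $\{0,1\}^v$, and let $\psi:\{0,1\}^v\to A\subseteq\{0,1\}^v$ satisfy $\Ex|U\sd\psi(U)|\le\eps v$, where $0<\eps<1/2$. Then $\VC{A}\ge\alpha_\eps v$.
\end{lemma}

\begin{proof}
By subadditivity of entropy and concavity of $H$, the vector $U\sd\psi(U)$ has entropy at most $vH(\eps)$. Together with $\psi(U)$ it determines $U$, so $\log_2|A|\ge v-vH(\eps)=vH(\alpha_\eps)$. If $a=\VC{A}$ were less than $\alpha_\eps v$, Sauer's Lemma would give $\log_2|A|\le\log_2\Phi_a(v)\le vH(a/v)<vH(\alpha_\eps)$.
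\qed\end{proof}

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:main}]
We begin with the upper bound. Fix $\mu$, and put $m=\lceil6/\eps\rceil$ and $\eta=1/m$.

\myparagraph{Reducing the Matrix} Let $C_0$ be an $\eta$-cover of $C$ with $N\le P_\eta(d)$ concepts, and take $B$ and $(\pi_x)$ from Lemma~\ref{lem:columns}. Let $Z$ be the matrix with rows indexed by $C_0$, columns indexed by $B$, and entries $b(c)$. Colour $Z$ as in Lemma~\ref{lem:thin}. The side-by-side matrix has column set $E=B\times[m]$, and its row indexed by $c$ is
\[
F_c=\{(b,j)\in E:\ b(c)=1\mbox{ and the entry }(c,b)\mbox{ does not have colour }j\}\enspace.
\]
By Proposition~\ref{prop:matroid} there is a matroid on $E$, with rank function $r$, in which every $F_c$ is a flat of rank at most $4m\ln(4m^2N|B|)$.

\myparagraph{Assigning Coordinates to Columns} Let $\tau=\eta/\ln(2N)$, and let $X=\{x:\mu(x)>\tau\}$ be the set of heavy coordinates. Then $|X|\le m\ln(2N)$. Independently for each $x\notin X$, choose $\phi(x)=(b,j)\in E$ by drawing $b$ from $\pi_x$ and, independently, $j$ uniformly from $[m]$. For $c\in C_0$ define
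\[
h_c=(c\cap X)\cup\{x\notin X:\phi(x)\in F_c\}\enspace.
\]
The concepts $h_c$ and $c$ agree on $X$. They can differ at $x\notin X$ only if $b(c)\ne c(x)$ or $j$ is the colour of the entry $(c,b)$. Hence $Y_c=\mu(c\sd h_c)$ has expectation at most $\eta+1/m=2\eta$.

The variable $Y_c/\tau$ is a sum of independent variables with values in $[0,1]$. Since $e^u\le1+2u$ on this interval, $\Ex\, e^{Y_c/\tau}\le e^{2\Ex Y_c/\tau}\le e^{4\eta/\tau}$. By Markov's inequality,
\[
\Pr[Y_c>5\eta]\le e^{-\eta/\tau}=\frac1{2N}\enspace.
\]
We may therefore fix $\phi$ so that $Y_c\le5\eta$ for all $c\in C_0$. Every concept of $C$ is then within $6\eta\le\eps$ of some $h_c$.

\myparagraph{Building the Maximum Class} For $S\subseteq[n]$ put
\[
r'(S)=|S\cap X|+r(\phi(S\setminus X))\enspace.
\]
This is the rank function of a matroid on $[n]$: we have replaced each element of $E$ by zero or more parallel copies, and taken the direct sum with the free matroid on $X$. Each $h_c$ is a flat of this matroid. Indeed, adding an element of $X\setminus h_c$ increases the first term. Adding any other $x\notin h_c$ increases the second, because $\phi(x)$ lies outside the flat $F_c\supseteq\phi(h_c\setminus X)$. Moreover
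\[
r'(h_c)\le m\ln(2N)+4m\ln\left(4m^2N(N+1)P_\eta(d^*)\right)=O\left((d+d^*)\,m\ln m\right)\enspace,
\]
since $\ln P_\eta(v)=O((v+1)\ln m)$ and $d\ge1$. Proposition~\ref{prop:flats} places all the $h_c$ in an intersection-closed maximum class whose VC dimension obeys the same bound. This proves the upper bound.

\myparagraph{The Lower Bound} Let $k=\md_\eps(C)$. First take $\mu$ uniform on a set $I$ of $d$ coordinates shattered by $C$, and let $C$ $(\mu,\eps)$-embed in a maximum class $M$ with $\VC{M}\le k$. Every vertex of $\{0,1\}^I$ is within Hamming distance $\eps d$ of $p_I(M)$. Lemma~\ref{lem:entropy} gives $k\ge\alpha_\eps d$, and in particular $k\ge1$.

If $d^*=0$ we are done. Otherwise choose $c_1,\ldots,c_{d^*}\in C$ and coordinates $x_u$, for $u\in\{0,1\}^{d^*}$, with $c_i(x_u)=u_i$. Now take $\mu$ uniform on these coordinates. There are a maximum class $M$ with $\VC{M}\le k$ and concepts $h_i\in M$ with $\mu(c_i\sd h_i)\le\eps$. The map $\psi(u)=(h_i(x_u))_{i\le d^*}$ satisfies the hypothesis of Lemma~\ref{lem:entropy}, so its image has VC dimension at least $\alpha_\eps d^*$. This is at most the dual VC dimension of $M$. By Lemma~\ref{lem:dual}, $\alpha_\eps d^*\le2k+1\le3k$. Adding the two estimates gives $\alpha_\eps(d+d^*)\le4k$.
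\qed\end{proof}
\end{theopargself}

The bounds on $d^*$ in Sect.~\ref{sec:background} now give the following.

\begin{corollary}
Fix $0<\eps<1/2$. The largest value of $\md_\eps(C)$ over all VC-$d$ classes, in cubes of all dimensions, is $\Theta(2^d)$. For VC-$d$ classes of Boolean functions on $v$ variables, $\md_\eps(C)=O(d+v)$.
\end{corollary}

\begin{remark}\label{rem:arrangements}
The maximum classes arising from hyperplane arrangements cannot yield Theorem~\ref{thm:main}. Only $2^{o(n^2)}$ binary $n\times n$ matrices are realised by arrangements of dimension $o(n)$~\cite{AFR85,AMY16}, and each is within Hamming distance $\eps n^2$ of at most $2^{H(\eps)n^2}$ matrices. So for uniform $\mu$, almost every class of $n$ concepts needs an arrangement of dimension $\Omega_\eps(n)$. Such a class has $d,d^*\le\log_2n$.
\end{remark}

\section{An Application to Random Classes}\label{sec:random}

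The inembeddable classes of~\cite{RRB15,CCHMY24} are highly structured. We show here that exact embeddings with linear increase are the rule among classes with at least as many concepts as coordinates.

\begin{theorem}\label{thm:random}
Let $C$ be the set of rows of a random $N\times n$ binary matrix with $N\ge n$, and let $d=\VC{C}$. Each of the following holds with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item If the entries are independent and identically distributed, with any bias, then $\md_0(C)\le36d$.
\item If the matrix is obtained from an arbitrary one by flipping each entry independently with probability $\eps\in(0,1/2]$, then $\md_0(C)\le36d\,\eps^{-1}\ln(1/\eps)$.
\item If the entries are independent and uniform, and $\log n=o(\log N)$, then $\md_0(C)\le(1+o(1))d$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d=0$ or $d=n$ then $C$ is itself maximum and all three bounds hold. So we need only verify them for outcomes with $0<d<n$.

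\myparagraph{Parts 1 and 2} Suppose that the entries are independent, that each takes either value with probability at least $p>0$, and that each equals one with probability at most $q<1$. Then $p\le1/2$ and $\rho=\ln(1/p)/\ln(1/q)\ge1$. We show that $\md_0(C)\le36\rho d$ with probability tending to one, uniformly in $p$ and $q$.

Let $u=\ln N/\ln(1/q)$ and $s=\max\{2,\lceil3u\rceil\}$. The expected number of all-ones $s\times s$ submatrices is at most $N^{2s}q^{s^2}\le N^{-s}$. When there are none, Theorem~\ref{thm:free} gives $\md_0(C)\le3s-4\le\max\{2,9u\}$.

Let $a=\min\{n,\lfloor u/(2\rho)\rfloor\}$. Then $2^a\le p^{-a}\le\sqrt N$, so the first $a$ coordinates fail to be shattered with probability at most $2^a(1-p^a)^N\le\sqrt Ne^{-\sqrt N}$. When they are shattered and $0<d<n$, we have $2d\ge d+1>u/(2\rho)$. Hence $\max\{2,9u\}\le36\rho d$.

For Part~1, complement all labels if necessary so that ones have probability $p\le1/2$, and take $q=p$; the case $p=0$ is trivial. For Part~2 take $p=\eps$ and $q=1-\eps$, so that $\rho\le\eps^{-1}\ln(1/\eps)$.

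\myparagraph{Part 3} Let $\ell=\log_2N$ and $\gamma=\sqrt{\log_2(2n)/\ell}$. Then $\gamma\to0$ and $\gamma\ell\to\infty$. Put $s=\lceil(1+\gamma)\ell\rceil$ and $t=\lceil2\gamma\ell\rceil$. Once $\gamma\le1$ we have $s-\ell\ge s\gamma/2$, and so $t(s-\ell)\ge s\gamma^2\ell=s\log_2(2n)$. The matrix fails to be $(s,t)$-free with probability at most $n^sN^t2^{-st}\le2^{-s}$. When it is $(s,t)$-free, Theorem~\ref{thm:free} gives $\md_0(C)\le(1+5\gamma)\ell$.

The first $\min\{n,\lfloor\ell-2\log_2\ell\rfloor\}$ coordinates fail to be shattered with probability at most $2^\ell e^{-\ell^2}$. When they are shattered and $d<n$, we have $d\ge(1-o(1))\ell$, and the bound follows.
\qed\end{proof}

\section{Deficiency and the Stability of Sauer's Lemma}\label{sec:deficiency}

When the deficiency is a small fraction of Sauer's bound, a near-embedding needs no increase in dimension, and the approximation holds in both directions. Two classes are within \term{Hausdorff distance} $\Delta$ if every concept of either is within Hamming distance $\Delta$ of a concept of the other.

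\begin{theorem}\label{thm:stability}
There is an absolute constant $K$ such that the following holds for $d\ge1$ and $0<\eps\le1/2$. If a VC-$d$ class $C\subseteq\{0,1\}^n$ has deficiency
\[
D\le\eps^{Kd^2(d^*+1)}\,n^d\enspace,
\]
then $C$ is within Hausdorff distance $\eps n$ of a $d$-maximum class.
\end{theorem}

Since $d^*+1\le2^{d+1}$, it suffices that $D\le\delta n^d$ for some $\delta>0$ depending only on $d$ and $\eps$. As in~\cite{RRB15}, we look for a maximum projection of $C$. We restore the discarded coordinates by duplicating retained ones, which by the next lemma costs no dimension.

\begin{lemma}\label{lem:clone}
Let $k\ge1$, let $M\subseteq\{0,1\}^n$ be $k$-maximum, and let $x\in[n]$. Then $\{(c,c(x)):c\in M\}$ is contained in a $k$-maximum class in the $(n+1)$-cube.
\end{lemma}

\begin{proof}
We use the known fact that every $j$-maximum class $A$, with $j\ge0$, contains a $(j-1)$-maximum class. This is clear if $j=0$ or $A$ is a whole cube. Otherwise let $A'$ be the reduction of $A$ along its last coordinate. By induction $A'$ has a $(j-2)$-maximum subclass $A''$. The subclass $(A'\times\{0\})\cup(A''\times\{1\})$ of $A$ has VC dimension at most $j-1$, and has the required cardinality by Pascal's identity.

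Now take $x=n$ and write $M=(M_0\times\{0\})\cup(M_1\times\{1\})$. Let $Q$ be a $(k-2)$-maximum subclass of $M^x=M_0\cap M_1$, and put
\[
M'=(M_0\times\{00\})\cup(M_1\times\{11\})\cup(M^x\times\{01\})\cup(Q\times\{10\})\enspace.
\]
Then $|M'|=\Phi_k(n)+\Phi_{k-1}(n-1)+\Phi_{k-2}(n-1)=\Phi_k(n+1)$. Deleting either of the last two coordinates projects $M'$ onto $M$. If a shattered set contains both of them, then its other elements are shattered by $Q$. So $\VC{M'}\le k$.
\qed\end{proof}

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:stability}]
Put $\eta=\eps/6$ and $P=P_\eta(d)$. Choose $J_0\ge d$, with $J_0=O(d^2/\eta^4)$, such that
\begin{equation}\label{eq:J}
8\sqrt{2J\ln\left(P(J+1)^d\right)}\le\eta J\qquad\mbox{for all }J\ge J_0\enspace.
\end{equation}
Let $\theta=\min\{\eta/(P+1)^{d^*},\ \eta/d,\ 1/(2J_0)\}$. Then $\theta\ge\eps^{O(d(d^*+1))}$, so for large enough $K$ the hypothesis gives $D\le\frac12(\theta n/2)^d$. If $\theta n<1$ then $D=0$ and $C$ is maximum. Otherwise $b=\lfloor\theta n\rfloor\ge\theta n/2$, and $D\le b^d/2$.

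\myparagraph{Forming Blocks} Take an $\eta$-cover $C_0$ of $C$ for the uniform distribution, with $|C_0|\le P$. For $c\in C$ let $c_0$ be a nearest member of $C_0$. By Sauer's Lemma the matrix of $C_0$ has at most $(P+1)^{d^*}$ distinct columns. Divide each set of coordinates sharing a column into blocks of size $b$, leaving over fewer than $b$ coordinates. At most $\eta n$ coordinates are left over in all, so the number $J$ of blocks is at least $1/(2\theta)\ge J_0$. Every concept of $C_0$ is constant on every block. Form a transversal $S$ by choosing one coordinate from each block, uniformly and independently.

\myparagraph{A Maximum Projection} Let $C'$ be given by Lemma~\ref{lem:shift}. Each member of $C'$ is shattered by $C'$, hence by $C$, and so has at most $d$ elements. Thus at most $D$ sets of size $d$ are missing from $C'$. Each of these lies in $S$ with probability at most $b^{-d}$. With probability at least $1/2$, therefore, $C'$ contains all subsets of $S$ of size $d$, and so all those of size at most $d$. In that event $|p_S(C)|\ge|p_S(C')|\ge\Phi_d(J)$, and $p_S(C)$ is $d$-maximum.

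\myparagraph{A Representative Transversal} Let $\mathcal F=\{c\sd c_0:c\in C\}$. This family contains the empty set, and has at most $P(J+1)^d$ traces on any transversal. Symmetrisation and the maximal inequality for finitely many Rademacher sums, which require only independence of the $J$ choices~\cite{BLM13}, give
\[
\Ex\max_{f\in\mathcal F}\left(|f\cap S|-\Ex|f\cap S|\right)\le2\sqrt{2J\ln\left(P(J+1)^d\right)}\enspace.
\]
The maximum is non-negative, so by~\eqref{eq:J} and Markov's inequality it is at most $\eta J$ with probability at least $3/4$. Since $b\,\Ex|f\cap S|\le|f|\le\eta n$ and $bJ\le n$, we then have
\begin{equation}\label{eq:rep}
b\,|f\cap S|\le2\eta n\qquad\mbox{for all }f\in\mathcal F\enspace.
\end{equation}
Fix $S$ such that $p_S(C)$ is $d$-maximum and~\eqref{eq:rep} holds.

\myparagraph{Approximating the Concepts of $\mathbf C$} For $c\in C$, define $\tilde c$ by copying the value of $c$ at each element of $S$ throughout its block, and copying the value at one fixed element of $S$ to all left-over coordinates. By repeated use of Lemma~\ref{lem:clone}, all the $\tilde c$ lie in a $d$-maximum class $M\subseteq\{0,1\}^n$. The concepts $\tilde c$ and $c_0$ agree on a block unless its representative lies in $c\sd c_0$. By~\eqref{eq:rep}, $|\tilde c\sd c_0|\le3\eta n$, and so $|\tilde c\sd c|\le4\eta n$.

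\myparagraph{Approximating the Concepts of $\mathbf M$} Let $S'$ be any transversal, identified with $S$ block by block. Then $p_{S'}(M)$ contains the $d$-maximum class $p_S(C)$ and has VC dimension at most $d$, so the two are equal. Let $h\in M$. Taking $S'=S$ shows that $h$ agrees on $S$ with some $c\in C$. If $h$ were non-constant on $d+1$ blocks, then varying $S'$ within these blocks would show that $p_S(C)$ shatters $d+1$ coordinates. So $h$ agrees with $\tilde c$ on all but at most $d$ blocks, and $|h\sd\tilde c|\le db+\eta n\le2\eta n$. Hence $|h\sd c|\le6\eta n=\eps n$.
\qed\end{proof}
\end{theopargself}

\begin{remark}
Closeness cannot be replaced by containment. Take a VC-$d$ class with $d^*=2^{d+1}-1$ on a fixed set of coordinates, flip coordinates so that it contains the empty set, and adjoin all sets of at most $d$ of the remaining coordinates. The result has VC dimension $d$ and deficiency $O(n^{d-1})$. Projecting back and applying Lemma~\ref{lem:dual} shows that any maximum class containing it has VC dimension at least $2^d-1$.
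\end{remark}

\section{Conclusion}\label{sec:conc}

Maximum classes are defined by an exact equality, yet they are flexible enough to approximate every VC class. For any fixed error, the dimension needed is $\Theta(d+d^*)$ for each individual class. Any lower bound for exact embeddings that exceeds this order must consequently rely on structure that disappears when a small fraction of each concept is changed. The results on random classes point the same way, since a little noise makes exact linear embeddings possible.

Several questions remain. We do not know the correct dependence on $\eps$ in Theorem~\ref{thm:main}. Taking $\mu$ uniform and $\eps<1/n$ turns a near-embedding into an embedding. A bound of order $(d+d^*)\eps^{-a}$ with $a<1$ would thus give exact embeddings of dimension $O((d+\log n)n^a)$, and a bound polylogarithmic in $1/\eps$ would give dimension $d$ times a power of $\log n$. By Theorem~\ref{thm:sums}, exact embeddings of dimension polynomial in $d$ and $\log n$ exist for all classes if they exist for two-fold sumsets of maximum classes, which makes these sumsets a natural test case. Finally, it would be interesting to know whether the exponent in Theorem~\ref{thm:stability} can be made polynomial in $d$ alone.

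\end{document}
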